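# When Is Zero Duality Gap Equivalent to Lower Semicontinuity? A Characterization of Monotone Separation Functions for Bounded Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhu and Li gave sufficient conditions on a separation function under which the duality gap of a problem with $m$ inequality constraints vanishes exactly when the perturbation function is lower semicontinuous at the origin. We give necessary and sufficient conditions. Call a problem bounded if its objective is bounded below and its constraint functions are bounded above. A monotone, lower semicontinuous separation function satisfying weak duality yields the equivalence for all bounded problems if and only if it leaves no gap in problems with at most $m+1$ points. The number $m+1$ is optimal. For nonlinear Lagrangians generated by a continuous nondecreasing function $W$ with $W(u,0)=u$, we determine the worst-case dual value by a minimax formula over monotone paths. For these Lagrangians, the equivalence holds on bounded problems if and only if $W(u,v)=u$ for $v\ge0$ and $W$ has no compensation path. Coercivity in the largest constraint violation is not necessary for bounded problems, but becomes necessary when arbitrary constraint functions are admitted.

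**Keywords** Image space analysis · Separation function · Nonlinear Lagrangian · Zero duality gap · Perturbation function · Small-gain condition

## 1 Introduction

This paper studies the link between the duality gap of a constrained extremum problem and the lower semicontinuity of its perturbation function. Our aim is to identify the dual schemes for which the gap vanishes exactly when this semicontinuity holds. We call such schemes *faithful*.

Image space analysis (ISA) expresses optimality as the disjointness of two sets and obtains dual problems from functions that separate them [2, 3]. Mastroeni [4] used it to relate the duality gap to the perturbation function. Zhu and Li [1] attached a dual problem to every regular weak separation function. Their Theorems 3.3 and 3.4 and Corollary 3.3 assert faithfulness under three assumptions, $\mathcal A$, $\mathcal B$ and $\mathcal C$, the last of which they point out to be very restrictive. More recently, Peng et al. [5] used the ISA to study dual attainment for the sharp augmented Lagrangian.

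Outside the ISA, conditions of needle or peak type that close nonconvex duality gaps go back to Balder [6] and Dolecki and Kurcyusz [7]. For the nonlinear Lagrangians of [8, 9] and for generalized augmented Lagrangians, the equivalence with lower semicontinuity is due to Rubinov et al. [10]. Wider schemes were treated by Wang et al. [11, 12]. Burachik and Rubinov [13] found necessary conditions for the absence of a gap which become sufficient under further hypotheses. Dolgopolik [14] expressed the dual value through the lower limit of the perturbation function for an axiomatic class of augmented Lagrangians. Characterizations for a single problem in terms of abstract convexity appear in [15].

The sufficient conditions for faithfulness known to us, including Assumption $\mathcal C$ of [1] and axiom (A12) of [14], require a violated constraint to be penalized whatever values the other constraints take. They exclude schemes in which slack in one constraint can offset the violation of another. For bounded problems, which include all continuous problems on compact sets, we determine exactly how much offsetting is allowed. The results are as follows.

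- For monotone separation functions satisfying weak duality, we replace the hypotheses of [1, Theorems 3.3 and 3.4] by necessary and sufficient ones. For bounded problems, the replacement for Assumption $\mathcal C$ is a test on $m+1$ points (Theorems 3.1 and 3.2, Corollary 3.1).
- For separation functions $W(u,\pi_1v_1,\dots,\pi_mv_m)$, with $W$ continuous, nondecreasing and $W(u,0)=u$, we compute the worst-case dual value under given bounds on the data (Theorem 3.3).
- For the same class, our main result characterizes faithfulness on bounded problems in terms of $W$ alone (Theorem 3.4). If $W$ is quasiconcave in $v$, its path condition reduces to the existence of an ordering of the constraints (Corollary 3.2). The problems in which only the objective is assumed bounded below are settled in Theorem 3.5.

The main tool is a theorem of the alternative. It is related to the small-gain theory of monotone systems [16, 17] and to the order interval trichotomy of Dancer and Hess [18]. We prove the form we need directly.

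Section 2 fixes the setting and corrects one point in the formulation of [1]. Section 3 contains the results and examples, and Sect. 4 concludes.

## 2 Preliminaries and the Dual Problem

We consider

$$\text{(P)}\qquad \min f(x)\quad\text{s.t.}\quad x\in X,\quad g_i(x)\ge0,\quad i=1,\dots,m,$$

where $X$ is any set, $f:X\to\mathbb R$ and $g=(g_1,\dots,g_m):X\to\mathbb R^m$. The number $m$ is fixed, and every problem is assumed to have a feasible point. A problem is *bounded* iff $f$ is bounded below and every $g_i$ is bounded above on $X$. It has $k$ *points* iff $X$ has $k$ elements. The problem *generated by* a set $S\subset\mathbb R\times\mathbb R^m$ has $X=S$, $f(t,v)=t$ and $g(t,v)=v$.

Vector inequalities are componentwise, and $v\gg v'$ means strict inequality in every component. We write $e_i$ for the unit vectors, $\mathbf 1_I:=\sum_{i\in I}e_i$, $\mathbf 1:=(1,\dots,1)$ and $\pi\circ v:=(\pi_1v_1,\dots,\pi_mv_m)$. The positive part $v^+$ is taken componentwise.

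Fix a reference level $c\in\mathbb R$, which plays the role of $f(\bar x)$ in [1]. The image of (P) is $\mathcal K:=\{(c-f(x),g(x))\mid x\in X\}$. A function $w:\mathbb R^{1+m}\times\Pi\to\mathbb R$ is a *regular weak separation function* [3] iff the points $(u,v)$ with $w(u,v;\pi)>0$ for all $\pi\in\Pi$ are exactly those with $u>0$ and $v\ge0$. We call $w$ *monotone* iff it is nondecreasing in $(u,v)$ for each $\pi$. Zhu and Li impose the following conditions on a regular weak separation function.

**Assumption $\mathcal A$.** $w(1,0;\pi)=1$ for all $\pi$, and $\inf_\pi w(u,v;\pi)$ equals $u$ if $v\ge0$ and $-\infty$ otherwise.

**Assumption $\mathcal B$.** $w$ is monotone, and lower semicontinuous in $(u,v)$ for each $\pi$.

**Assumption $\mathcal C$.** $\Pi=\mathbb R^m_+$, and for some $\alpha>0$ one has $w(u,v;\pi)\le\min\{u,\alpha\pi_1v_1,\dots,\alpha\pi_mv_m\}$ on $\mathcal K\times\Pi$.

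Here we have dropped the constant first coordinate of the parameter used in [1]. In place of regularity and Assumption $\mathcal A$, we need only the following weaker condition, also considered in [1, 9].

**Assumption $\widetilde{\mathcal A}$.** $w(u,v;\pi)\ge u$ whenever $v\ge0$ and $\pi\in\Pi$.

Put

$$\ell(t,v;\pi):=c-w(c-t,v;\pi),\qquad L_w(x,\pi):=\ell(f(x),g(x);\pi).$$

Under Assumption $\mathcal A$, $L_w$ is the generalized Lagrange function of [1]. If $w$ is monotone, then $\ell$ is nondecreasing in $t$ and nonincreasing in $v$. The dual value is

$$d:=\sup_{\pi\in\Pi}\inf_{x\in X}L_w(x,\pi).\tag{1}$$

The perturbation function is $p(y):=\inf\{f(x)\mid x\in X,\ g(x)\ge y\}$. Assumption $\widetilde{\mathcal A}$ gives weak duality, $d\le p(0)$. The problem has *zero duality gap* iff $d=p(0)$.

Since $p$ is nondecreasing, it is lower semicontinuous at $0$ if and only if $\underline p:=\sup_{\delta>0}p(-\delta\mathbf 1)$ equals $p(0)$. For $y\gg0$, let

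$$q(y):=\inf\{f(x)\mid x\in X,\ g(x)\gg-y\}.$$

From $p(-y)\le q(y)\le p(-y/2)$ we obtain

$$\underline p=\sup_{y\gg0}q(y)\le p(0)<+\infty.\tag{2}$$

**Definition 2.1** The function $w$ is *faithful* on a class of problems iff, for every problem in the class, $d=p(0)$ is equivalent to the lower semicontinuity of $p$ at $0$.

The dual problem in [1] admits only those $\pi$ for which the infimum in (1) is attained, whereas the proof of [1, Theorem 3.4] uses (1). The next example shows that the theorem has to be read with (1).

**Example 2.1** Let $m=1$, $X=[0,2)\setminus\{1\}$, $f(x)=x$, $g(x)=\lceil x\rceil-2$ and $c=f(0)=0$. Take $w(u,v;\pi)=u+\pi\min\{0,v\}$ with $\pi\ge0$. Assumptions $\mathcal A$ and $\mathcal B$ hold, and $\mathcal C$ holds with $\alpha=1$ because $\mathcal K\subset-\mathbb R^2_+$. Also $\underline p=p(0)=1$.

The function $L_w(\cdot,\pi)$ equals $2\pi$ at $0$, equals $x+\pi$ on $(0,1)$, and equals $x$ on $(1,2)$. Its infimum is $\min\{\pi,1\}$ and is attained only for $\pi=0$. Hence $d=1$, but the dual problem that requires attainment has value $0$.

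## 3 Faithful Separation Functions and Zero Duality Gap

We first reduce faithfulness to test problems. We then solve the test problems for nonlinear Lagrangians.

### 3.1 Test Problems for General Separation Functions

For $\Omega\subset\mathbb R\times\mathbb R^m$, let $\mathcal P(\Omega)$ be the class of problems with $(f(x),g(x))\in\Omega$ for all $x\in X$. Call $\Omega$ *admissible* iff

$$J\times\{0\}\subset\Omega\subset J\times\mathbb R^m,\qquad\text{where }J=\mathbb R\text{ or }J=[a,+\infty).$$

The *boxes* $B(a,b):=\{(t,v)\mid t\ge a,\ v\le b\}$, with $a\in\mathbb R$ and $b\in\mathbb R^m_+$, are admissible. A problem is bounded exactly when it belongs to some $\mathcal P(B(a,b))$.

For $s\in\mathbb R$ and $y\gg0$, define

$$Z_\Omega(s,y):=\{(t,v)\in\Omega\mid t\ge s,\ \text{or }v_i\le-y_i\text{ for some }i\},$$

$$D_\Omega(s,y):=\sup_{\pi\in\Pi}\ \inf_{(t,v)\in Z_\Omega(s,y)}\ell(t,v;\pi).$$

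Given $b$ and $y$, let $z^i$ be the vector obtained from $b$ by replacing $b_i$ with $-y_i$.

**Lemma 3.1** *Let $s\in\mathbb R$ and $y\gg0$.*

(i) *Every problem in $\mathcal P(\Omega)$ with $q(y)\ge s$ satisfies $d\ge D_\Omega(s,y)$.*

(ii) *If $\Omega$ is admissible and $s\in J$, the problem generated by $Z_\Omega(s,y)$ belongs to $\mathcal P(\Omega)$ and has $q(y)=\underline p=p(0)=s$ and $d=D_\Omega(s,y)$.*

(iii) *If $w$ is monotone, $\Omega=B(a,b)$ and $s\ge a$, the same is true of the problem generated by the $m+1$ points $(s,b),(a,z^1),\dots,(a,z^m)$. Thus*

$$D_{B(a,b)}(s,y)=\sup_{\pi\in\Pi}\min\{\ell(s,b;\pi),\ell(a,z^1;\pi),\dots,\ell(a,z^m;\pi)\}.\tag{3}$$

*Proof* (i) If $q(y)\ge s$, every pair $(f(x),g(x))$ lies in $Z_\Omega(s,y)$.

(ii) The set $Z_\Omega(s,y)$ contains $(s,0)$, and each of its points with $v\gg-y$ has $t\ge s$. Hence $p(0)\le s\le q(y)$, and (2) applies. The value of $d$ follows from the definitions.

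(iii) The $m+1$ points lie in $Z_\Omega(s,y)$. The first is feasible and is the only one with $v\gg-y$. Every $(t,v)\in Z_\Omega(s,y)$ satisfies either $t\ge s$ and $v\le b$, or $t\ge a$ and $v\le z^i$ for some $i$. By monotonicity, $\ell(\cdot;\pi)$ attains its infimum over $Z_\Omega(s,y)$ at one of the $m+1$ points. □

Condition (ii) of the next theorem is of the peak type familiar from [6, 7, 13]. The finite test (iv) is what makes the later classification possible.

**Theorem 3.1** *Let $w$ satisfy Assumption $\widetilde{\mathcal A}$ and let $\Omega$ be admissible. The following are equivalent:*

(i) *Every problem in $\mathcal P(\Omega)$ with $p$ lower semicontinuous at $0$ has zero duality gap.*

(ii) *$D_\Omega(s,y)\ge s$ for all $s\in J$ and $y\gg0$.*

(iii) *Every problem in $\mathcal P(\Omega)$ satisfies $d\ge\underline p$.*

*If $w$ is monotone and $\Omega$ is a box, they are also equivalent to:*

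(iv) *Every problem in $\mathcal P(\Omega)$ with at most $m+1$ points has zero duality gap.*

*Proof* Lemma 3.1(ii) gives (i) ⇒ (ii).

Assume (ii) and take a problem in $\mathcal P(\Omega)$. If $q(y)$ is finite, it belongs to $J$, and Lemma 3.1(i) with $s=q(y)$ gives $d\ge q(y)$. This inequality is trivial if $q(y)=-\infty$. Now (2) yields (iii). Weak duality gives (iii) ⇒ (i).

If $X$ is finite, then $q(y)=p(0)$ for small $y$, so (i) implies (iv). Lemma 3.1(iii) gives (iv) ⇒ (ii). □

**Remark 3.1** Suppose that Assumption $\mathcal C$ holds, and let $\Omega=\{(f(x),g(x))\mid x\in X\}$. On $\Omega$ we have $\ell(t,v;k\mathbf 1)\ge\max\{t,\,c-\alpha k\min_iv_i\}$. Taking $k$ large gives $D_\Omega(s,y)\ge s$ for all $s$ and $y$. Lemma 3.1(i) and (2) therefore recover [1, Theorem 3.4], read with (1).

Theorem 3.1 also covers the problems with $d>-\infty$ when $w$ is monotone. Each of them belongs to $\mathcal P(\Omega)$ for an admissible set of the form $\Omega=\{\ell(\cdot;\pi^0)\ge\mu\}\cup(\mathbb R\times\{0\})$. The test problems of this set satisfy $d\ge\min\{\mu,\ell(s,0;\pi^0)\}>-\infty$. Hence condition (ii) for all such sets is necessary and sufficient for lower semicontinuity to imply zero duality gap in this class.

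For the reverse implication, define for $t<s$

$$U(s,t):=\sup_{\pi\in\Pi}\inf_{\delta>0}\min\{\ell(s+\delta,0;\pi),\ \ell(t,-\delta\mathbf 1;\pi)\}.$$

**Theorem 3.2** *Let $w$ be monotone and satisfy Assumption $\widetilde{\mathcal A}$. The following are equivalent:*

(i) *In every problem with zero duality gap, $p$ is lower semicontinuous at $0$.*

(ii) *The same holds in every bounded problem.*

(iii) *$U(s,t)<s$ whenever $t<s$.*

*Under Assumption $\mathcal B$, every problem satisfies $d\le\underline p$, so these assertions hold.*

*Proof* Clearly (i) implies (ii). The problem generated by the points $(s+\delta,0)$ and $(t,-\delta\mathbf 1)$, $\delta>0$, is bounded. It has $p(0)=s$, $\underline p=t$ and $d=U(s,t)$. So (ii) and weak duality imply (iii).

Now take any problem and any real $t>\underline p$. For each $\delta>0$ there is $x$ with $f(x)\le t$ and $g(x)\ge-\delta\mathbf 1$. By monotonicity,

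$$\inf_{x\in X}L_w(x,\pi)\le\ell(t,-\delta\mathbf 1;\pi),\qquad\forall\delta>0,\ \forall\pi\in\Pi.\tag{4}$$

If $p$ is not lower semicontinuous at $0$, we can choose $t<s:=p(0)$. A feasible point with $f(x)\le s+\delta$ shows that the left side of (4) is also at most $\ell(s+\delta,0;\pi)$. Thus $d\le U(s,t)$, which proves (iii) ⇒ (i).

Under Assumption $\mathcal B$, $\ell(\cdot;\pi)$ is upper semicontinuous. As in the proof of [1, Theorem 3.3], letting $\delta\downarrow0$ in (4) gives $\inf_xL_w(x,\pi)\le\ell(t,0;\pi)\le t$. Hence $d\le\underline p$. □

**Corollary 3.1** *Let $w$ be monotone and satisfy Assumption $\widetilde{\mathcal A}$.*

(i) *$w$ is faithful on bounded problems if and only if every problem with at most $m+1$ points has zero duality gap and $U(s,t)<s$ for all $t<s$.*

(ii) *Under Assumption $\mathcal B$, the condition on $U$ can be omitted, and faithfulness on bounded problems is equivalent to $d=\underline p$ for all bounded problems.*

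(iii) *If $w(u,v;\pi)=u+\omega(v;\pi)$, with $\Pi$ convex and $\omega$ convex in $\pi$, then $m+1$ can be replaced by $2$.*

*Proof* Assertions (i) and (ii) follow from Theorems 3.1 and 3.2.

For (iii), suppose that all two-point problems have zero duality gap. Fix $a\le s$, $b\ge0$, $y\gg0$ and $\varepsilon>0$. The problem generated by $(s,b)$ and $(s-m(s-a),z^i)$ has value $s$. Since $\ell=t-\omega$, there is $\pi^i$ with

$$\omega(b;\pi^i)\le\varepsilon,\qquad\omega(z^i;\pi^i)\le\varepsilon-m(s-a).$$

Since $z^j\le b$, we also have $\omega(z^j;\pi^i)\le\varepsilon$ for all $j$. By convexity, the mean $\bar\pi$ of $\pi^1,\dots,\pi^m$ satisfies $\omega(b;\bar\pi)\le\varepsilon$ and $\omega(z^j;\bar\pi)\le\varepsilon-(s-a)$ for all $j$. Then (3) gives $D_{B(a,b)}(s,y)\ge s-\varepsilon$. Let $\varepsilon\downarrow0$ and apply Theorem 3.1. □

### 3.2 Nonlinear Lagrangians and Compensation Paths

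We now turn to separation functions of the form studied in [8–10].

**Assumption $\mathcal D$.** $\Pi=\mathbb R^m_+$ and $w(u,v;\pi)=W(u,\pi\circ v)$, where $W:\mathbb R^{1+m}\to\mathbb R$ is continuous and nondecreasing, and $W(u,0)=u$ for all $u$.

Assumption $\mathcal D$ implies $\widetilde{\mathcal A}$ and $\mathcal B$. If also $W(u,-ke_i)\to-\infty$ as $k\to+\infty$ for all $u$ and $i$, then the parameters $\pi=0$ and $\pi=ke_i$ show that $w$ is a regular weak separation function satisfying $\mathcal A$.

Some standard choices, such as $\min\{u,v_1,\dots,v_m\}$, satisfy $W(u,0)=u$ only for $u\le0$ and are used when $f\ge c$. Replacing such a function by $W(\min\{u,0\},v)+u^+$ gives Assumption $\mathcal D$ without changing the Lagrangian of those problems.

Write $\Lambda(t,v):=c-W(c-t,v)$, so that $\ell(t,v;\pi)=\Lambda(t,\pi\circ v)$ and $\Lambda(t,0)=t$. A *path* is a continuous, componentwise nondecreasing and unbounded map $\gamma:[0,+\infty)\to\mathbb R^m_+$ with $\gamma(0)=0$. The set of all paths is denoted by $\Gamma$.

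**Lemma 3.2** *Let $h_1,\dots,h_m:\mathbb R^m_+\to\mathbb R$ be continuous, with $h_i$ nonincreasing in the $j$th variable for each $j\ne i$. Let $\sigma\in\mathbb R$ satisfy $\sigma\ge\max_ih_i(0)$. Then exactly one of the following holds:*

(I) *There is $\pi\in\mathbb R^m_+$ with $h_i(\pi)>\sigma$ for all $i$.*

(II) *There is $\gamma\in\Gamma$ with $h_i(\gamma(\tau))\le\sigma$ for all $i$ and all $\tau\ge0$.*

*Proof* Suppose that both hold. Then $\pi\gg0$, because $\pi_i=0$ would give $h_i(\pi)\le h_i(0)\le\sigma$. Let $\tau$ be the first time at which $\gamma_i(\tau)=\pi_i$ for some $i$. Then $\gamma(\tau)\le\pi$, with equality in the $i$th component. So $h_i(\gamma(\tau))\ge h_i(\pi)>\sigma$, a contradiction.

Suppose now that (I) fails, and fix $\varepsilon>0$. Put $\xi^0:=0$. Given $\xi^k$, choose $i$ with $h_i(\xi^k+\varepsilon\mathbf 1)\le\sigma$ and put $\xi^{k+1}:=\xi^k+\varepsilon e_i$. We claim that

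$$h_j\big(\xi^k+\varepsilon(\mathbf 1-e_j)\big)\le\sigma,\qquad\forall j,\ \forall k.\tag{5}$$

For $k=0$, the left side is at most $h_j(0)$. Consider the step from $k$ to $k+1$, made in direction $i$. For $j=i$, the new argument is $\xi^k+\varepsilon\mathbf 1$, and (5) holds by the choice of $i$. For $j\ne i$, only the $i$th variable has increased, so $h_j$ has not increased. This proves (5).

Let $\gamma_\varepsilon$ be the piecewise affine interpolant with $\gamma_\varepsilon(k\varepsilon)=\xi^k$. It is nondecreasing, is $1$-Lipschitz for $\|\cdot\|_1$, and satisfies $\|\gamma_\varepsilon(\tau)\|_1=\tau$. By the Arzelà–Ascoli theorem, along some sequence $\varepsilon\downarrow0$ these maps converge locally uniformly to a map $\gamma$ with the same three properties. Thus $\gamma\in\Gamma$.

For fixed $\tau$ and $k=\lfloor\tau/\varepsilon\rfloor$, the argument in (5) tends to $\gamma(\tau)$. The continuity of $h_j$ gives (II). □

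The lemma turns the supremum over multipliers in (3) into a minimum over paths.

**Theorem 3.3** *Let Assumption $\mathcal D$ hold, and let $a\le s$, $b\ge0$ and $y\gg0$. Among all problems with $f\ge a$, $g\le b$ and $q(y)\ge s$, the least dual value is*

$$D_{B(a,b)}(s,y)=\min_{\gamma\in\Gamma}\ \sup_{\tau\ge0}\ \min\Big\{\Lambda\big(s,\gamma(\tau)\circ b\big),\ \max_i\Lambda\big(a,\gamma(\tau)\circ z^i\big)\Big\}.\tag{6}$$

*It is attained by a problem with $m+1$ points and $\underline p=p(0)=s$.*

*Proof* By Lemma 3.1, only the equality (6) remains to be proved. Set

$$h_i(\pi):=\min\{\Lambda(s,\pi\circ b),\ \Lambda(a,\pi\circ z^i)\}.$$

These functions are continuous, with $h_i(0)=a$ and $h_i\le s$. Since $z^i_j=b_j\ge0$ for $j\ne i$, the function $h_i$ is nonincreasing in $\pi_j$. By (3), the left side of (6) is $D:=\sup_\pi\min_ih_i(\pi)\in[a,s]$.

The quantity minimized on the right is $\sigma_\gamma:=\sup_\tau\max_ih_i(\gamma(\tau))\in[a,s]$. For each path $\gamma$, alternative (II) holds with $\sigma=\sigma_\gamma$. Hence (I) fails, and $D\le\sigma_\gamma$. With $\sigma=D$, alternative (I) fails, so some path has $\sigma_\gamma\le D$. □

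For $\xi\in\mathbb R^m_+$ and $\kappa\ge0$, write

$$\xi^{i,\kappa}:=(\kappa\xi_1,\dots,\kappa\xi_{i-1},-\xi_i,\kappa\xi_{i+1},\dots,\kappa\xi_m).$$

**Definition 3.1** A path $\gamma$ is a *compensation path* of $W$ iff there are $u\in\mathbb R$ and $\kappa\ge0$ such that

$$\inf_{\tau\ge0}\ \min_i\ W\big(u,\gamma(\tau)^{i,\kappa}\big)>-\infty.$$

Along such a path the multipliers grow without bound, yet slack in the other constraints keeps the penalty for each single violation bounded. We can now state the main result.

**Theorem 3.4** *Under Assumption $\mathcal D$, the following are equivalent:*

(i) *$w$ is faithful on bounded problems.*

(ii) *$d=\underline p$ for every bounded problem.*

(iii) *Every problem with $X$ a compact metric space and $f,g$ continuous has zero duality gap.*

(iv) *$W$ has no compensation path, and*

$$W(u,v)=u,\qquad\forall u\in\mathbb R,\ \forall v\ge0.\tag{7}$$

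*Proof* Corollary 3.1 gives (i) ⇔ (ii). It also gives (iii) ⇒ (i), since finite sets are compact in the discrete metric.

A problem as in (iii) is bounded. If $x^k$ attains $p(-\mathbf 1/k)$, then any cluster point of $(x^k)$ is feasible and has objective value at most $\underline p$. Hence $\underline p=p(0)$, and (ii) implies (iii).

By Theorems 3.1 and 3.2, assertions (i)–(iii) are equivalent to

$$D_{B(a,b)}(s,y)\ge s,\qquad\forall a\le s,\ \forall b\ge0,\ \forall y\gg0.\tag{8}$$

It remains to prove that (8) is equivalent to (iv).

*(8) implies (7).* Fix $s\in\mathbb R$ and $v\ge0$, and put $a:=s-1$. By continuity, there is $\eta>0$ with $\Lambda(a,-\eta e_i)\le s-\frac12$ for all $i$. Take $b:=v/\eta$, $y:=\mathbf 1$ and $0<\varepsilon<\frac12$. By (3) and (8), there is $\pi$ with

$$\Lambda(s,\pi\circ b)>s-\varepsilon,\qquad\Lambda(a,\pi\circ z^i)>s-\varepsilon,\quad\forall i.$$

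Since $\pi\circ z^i\ge-\pi_ie_i$, we get $\Lambda(a,-\pi_ie_i)>s-\frac12$, and so $\pi_i>\eta$ for all $i$. Therefore $\pi\circ b\ge v$, and

$$s=\Lambda(s,0)\ge\Lambda(s,v)\ge\Lambda(s,\pi\circ b)>s-\varepsilon.$$

Letting $\varepsilon\downarrow0$ gives $\Lambda(s,v)=s$, which is (7).

*(8) excludes compensation paths.* Let $\gamma$ be a compensation path with constants $u$ and $\kappa$. Take $a:=c-u$, $b:=\kappa\mathbf 1$ and $y:=\mathbf 1$. Then $\gamma(\tau)\circ z^i=\gamma(\tau)^{i,\kappa}$, so

$$\sigma:=\sup_\tau\max_i\Lambda\big(a,\gamma(\tau)\circ z^i\big)\in[a,+\infty).$$

For $s:=\sigma+1$, formula (6) gives $D_{B(a,b)}(s,y)\le\sigma<s$. This contradicts (8).

*(iv) implies (8).* Suppose that $D:=D_{B(a,b)}(s,y)<s$, and let $\gamma$ attain the minimum in (6). By (7), $\Lambda(s,\gamma(\tau)\circ b)=s>D$. Hence $\Lambda(a,\gamma(\tau)\circ z^i)\le D$ for all $i$ and $\tau$.

Put $\tilde\gamma(\tau):=\gamma(\tau)\circ y$ and $\kappa:=\max_jb_j/y_j$. Then $\tilde\gamma\in\Gamma$ and $\tilde\gamma(\tau)^{i,\kappa}\ge\gamma(\tau)\circ z^i$. It follows that

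$$W\big(c-a,\tilde\gamma(\tau)^{i,\kappa}\big)\ge c-D,\qquad\forall i,\ \forall\tau\ge0.$$

So $\tilde\gamma$ is a compensation path, contrary to (iv). □

The path condition becomes combinatorial when

$$W(u,\theta v)\ge\min\{u,W(u,v)\},\qquad\forall(u,v),\ \forall\theta\in[0,1].\tag{9}$$

This inequality holds if each $W(u,\cdot)$ is quasiconcave. It also holds if each $W(u,\cdot)-u$ is positively homogeneous.

**Corollary 3.2** *Let Assumption $\mathcal D$ and (9) hold. Then $w$ is faithful on bounded problems if and only if (7) holds and the constraints can be numbered so that*

$$\lim_{k\to+\infty}W\big(u,\underbrace{\kappa k,\dots,\kappa k}_{n-1},-k,0,\dots,0\big)=-\infty\tag{10}$$

*for all $u\in\mathbb R$, $\kappa\ge0$ and $n=1,\dots,m$.*

*Proof* By Theorem 3.4, we may assume (7). Then $W(u,v)\le W(u,v^+)=u$, so (9) says that $k\mapsto W(u,kv)$ is nonincreasing on $[0,+\infty)$.

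Call $i\in I$ *dominant in* $I$ iff $W(u,k\,\mathbf 1_I^{i,\kappa})\to-\infty$ as $k\to+\infty$, for all $u$ and $\kappa$. We claim that a compensation path exists if and only if some nonempty $I\subset\{1,\dots,m\}$ has no dominant index.

Suppose that $I$ has no dominant index. For each $i\in I$, there are $u_i$ and $\kappa_i$ such that $W(u_i,k\,\mathbf 1_I^{i,\kappa_i})$ is bounded below in $k\ge0$. By monotonicity, this remains true with $u:=\max_iu_i$ and $\kappa:=\max_i\kappa_i$. For $i\notin I$, we have $\mathbf 1_I^{i,\kappa}\ge0$. Hence $\tau\mapsto\tau\mathbf 1_I$ is a compensation path.

Conversely, let $\gamma\in\Gamma$ satisfy $W(u,\gamma(\tau)^{i,\kappa})\ge\mu$ for all $i$ and $\tau$. Let $\xi$ be a cluster point of $\gamma(\tau)/\|\gamma(\tau)\|_1$ as $\tau\to+\infty$. For fixed $k\ge0$, we have $W(u,k\gamma(\tau)^{i,\kappa}/\|\gamma(\tau)\|_1)\ge\mu$ once $\|\gamma(\tau)\|_1>k$. By continuity, $W(u,k\xi^{i,\kappa})\ge\mu$.

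Let $I$ be the support of $\xi$ and put $\kappa':=\kappa/\min_{j\in I}\xi_j$. Since $\xi\le\mathbf 1$, we have $\xi^{i,\kappa}\le\xi_i\mathbf 1_I^{i,\kappa'}$ for $i\in I$. So no index is dominant in $I$, and the claim follows.

If every nonempty set has a dominant index, give the number $m$ to a dominant index of the full set, the number $m-1$ to a dominant index of the remaining set, and so on. This yields (10). Conversely, (10) and monotonicity show that the largest element of any nonempty $I$ is dominant in $I$. □

Thus a violation need only overcome slack in the constraints that precede it. Without upper bounds on $g$, it must overcome arbitrary slack in all the others.

**Theorem 3.5** *Under Assumption $\mathcal D$, $w$ is faithful on the class of all problems with $f$ bounded below if and only if (7) holds and, for every $u$,*

$$W(u,v)\to-\infty\quad\text{as}\quad\min_iv_i\to-\infty.\tag{11}$$

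*Proof* By Theorems 3.1 and 3.2, faithfulness on this class means that $D_\Omega(s,y)\ge s$ for all $\Omega=[a,+\infty)\times\mathbb R^m$, $s\ge a$ and $y\gg0$.

Sufficiency follows by the usual penalty argument (cf. [10, 11]). By (7), $\Lambda(t,v)\ge t$ for all $(t,v)$. By (11), there is $k>0$ such that $\Lambda(a,kv)\ge s$ whenever $v_i\le-y_i$ for some $i$. Hence $\ell(\cdot;k\mathbf 1)\ge s$ on $Z_\Omega(s,y)$.

Conversely, faithfulness gives (7) by Theorem 3.4. Fix $a$, let $s>a+1$ and take $y=\mathbf 1$. There is $\pi$ with $\Lambda(a,\pi\circ v)>s-1$ whenever $\min_iv_i\le-1$. Since $\Lambda(a,0)=a<s-1$, the choice $v=-e_i$ shows that $\pi_i>0$. Therefore $\Lambda(a,v')>s-1$ whenever $\min_iv_i'\le-\max_j\pi_j$. As $a$ is arbitrary and $s$ can be arbitrarily large, (11) follows. □

The two families below satisfy Assumptions $\mathcal A$, $\mathcal B$ and $\mathcal D$. They show that Theorem 3.4 goes beyond both Assumption $\mathcal C$ and condition (11).

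**Example 3.1** Let $G$ be a nonnegative $m\times m$ matrix with zero diagonal, and let

$$W(u,v):=u+\min\Big\{0,\ \min_i\Big(v_i+\sum_jG_{ij}v_j^+\Big)\Big\}.$$

Then (7) holds, and

$$\Lambda(a,\pi\circ z^i)=a+\Big(y_i\pi_i-\sum_jG_{ij}b_j\pi_j\Big)^+.$$

Let $N$ be the matrix with entries $G_{ij}b_j/y_i$. The system $N\pi\ll\pi$ has a solution $\pi\ge0$ if and only if the spectral radius satisfies $\rho(N)<1$. Indeed, a solution is strictly positive and makes $N$ a contraction in the maximum norm weighted by $\pi$. Conversely, if $\rho(N)<1$, then $\pi=\sum_{k\ge0}N^k\mathbf 1$ is a solution. By (3) and scaling of $\pi$,

$$D_{B(a,b)}(s,y)=\begin{cases}s,&\text{if }\rho(N)<1,\\ a,&\text{if }\rho(N)\ge1.\end{cases}$$

In particular, every problem with $f$ bounded below and $g\le\mathbf 1$ satisfies $d\ge q(\delta\mathbf 1)$ when $\delta>\rho(G)$. For $0<\delta\le\rho(G)$, this bound fails in some such problem.

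If $\rho(G)=0$, then $G$ is nilpotent, and so is $N$, being dominated entrywise by a multiple of $G$. Hence $w$ is faithful on bounded problems exactly when $G$ is nilpotent.

If $G_{ij}>0$ and $v=e_j-G_{ij}e_i$, then $W(u,kv)=u$ for all $k\ge0$. So (11) fails, and Assumption $\mathcal C$ fails for every problem in which $g$ takes the value $v$. Every nonzero nilpotent $G$ thus gives a scheme that is faithful on bounded problems and is covered by neither condition.

**Remark 3.2** The number $m+1$ in Corollary 3.1 cannot be lowered, even under Assumptions $\mathcal A$ and $\mathcal D$. For $m\ge2$, take in Example 3.1 the permutation matrix $G$ of a cycle of length $m$. Then $\rho(G)=1$, so $w$ is not faithful on bounded problems.

However, a problem with at most $m$ points has at most $m-1$ infeasible points. If it has none, $\pi=0$ closes the gap. Otherwise, choose one violated constraint for each of them, and let $I$ be the set of chosen indices. Deleting the constraints outside $I$ does not change the feasible set. Setting $\pi_j=0$ for $j\notin I$ gives the Lagrangian of the reduced problem associated with the principal submatrix $G_I$. Since $I$ is a proper subset, $G_I$ is nilpotent, and the gap is zero.

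For $m=1$, the function $W(u,v)=u+v$ leaves no gap in one-point problems but violates (7).

**Example 3.2** Let $m=2$, $r_1,r_2>0$ and

$$W(u,v):=u+\min\big\{0,\ v_1+(v_2^+)^{r_1},\ v_2+(v_1^+)^{r_2}\big\}.$$

Condition (7) holds, and enough slack in either constraint offsets any violation of the other. A path is a compensation path if and only if, for some constants $\kappa\ge0$ and $M\ge0$,

$$\gamma_1(\tau)\le(\kappa\gamma_2(\tau))^{r_1}+M,\qquad\gamma_2(\tau)\le(\kappa\gamma_1(\tau))^{r_2}+M,\qquad\forall\tau\ge0.$$

If $r_1r_2<1$, substituting one inequality into the other forces $\gamma$ to be bounded, which is impossible. If $r_1r_2\ge1$, the path $\gamma(\tau)=(\tau^{r_1},\tau)$ satisfies both with $\kappa=M=1$. Hence $w$ is faithful on bounded problems if and only if $r_1r_2<1$. This is a small-gain condition of the kind studied in [16].

For $r_1=2$ and $r_2=\frac12$, condition (10) holds but $w$ is not faithful on bounded problems. So (9) cannot be dropped from Corollary 3.2, and curved paths are needed in Theorem 3.4.

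For $r_1=2$ and $r_2=\frac13$, consider the three-point problem of Lemma 3.1(iii) with $a=0$, $s=1$ and $b=y=\mathbf 1$. Its dual function is

$$\inf_xL_w(x,\pi)=\min\big\{1,\ (\pi_1-\pi_2^2)^+,\ (\pi_2-\pi_1^{1/3})^+\big\}.$$

The supremum is $1=p(0)$, yet the function vanishes far out on every ray from the origin. The absence of a gap therefore cannot be detected by sending the multipliers to infinity along a ray, as is done in the proof of [1, Theorem 3.4].

## 4 Conclusions

For monotone separation functions satisfying weak duality, the hypotheses of the duality theorem of Zhu and Li can be replaced by necessary and sufficient ones. On bounded problems, the condition that takes the place of Assumption $\mathcal C$ is a test on $m+1$ points. For nonlinear Lagrangians satisfying Assumption $\mathcal D$, the test can fail for only two reasons: the Lagrangian rewards slack at feasible points, or it has a compensation path. Formula (6) gives the resulting worst-case dual value.

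These results concern finitely many inequality constraints and the equality of optimal values. We have not treated dual attainment, nor an analogue of the path criterion for nonpolyhedral cone constraints.

## References

1. Zhu, S.K., Li, S.J.: Unified duality theory for constrained extremum problems. Part I: Image space analysis. J. Optim. Theory Appl. **161**, 738–762 (2014)
2. Giannessi, F.: Theorems of the alternative and optimality conditions. J. Optim. Theory Appl. **42**, 331–365 (1984)
3. Giannessi, F.: Constrained Optimization and Image Space Analysis, vol. 1. Springer, New York (2005)
4. Mastroeni, G.: Some applications of the image space analysis to the duality theory for constrained extremum problems. J. Glob. Optim. **46**, 603–614 (2010)
5. Peng, J.-W., Kasimbeyli, R., Flores-Bazán, F., Yao, J.-C.: Strong duality in nonconvex constrained programming via image space analysis and nonlinear cone separation. arXiv:2612.34844 (2026)
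6. Balder, E.J.: An extension of duality-stability relations to nonconvex optimization problems. SIAM J. Control Optim. **15**, 329–343 (1977)
7. Dolecki, S., Kurcyusz, S.: On Φ-convexity in extremal problems. SIAM J. Control Optim. **16**, 277–300 (1978)
8. Rubinov, A.M., Glover, B.M., Yang, X.Q.: Decreasing functions with applications to penalization. SIAM J. Optim. **10**, 289–313 (1999)
9. Rubinov, A.M., Yang, X.Q.: Lagrange-Type Functions in Constrained Non-convex Optimization. Kluwer Academic, Dordrecht (2003)
10. Rubinov, A.M., Huang, X.X., Yang, X.Q.: The zero duality gap property and lower semicontinuity of the perturbation function. Math. Oper. Res. **27**, 775–791 (2002)
11. Wang, C.Y., Yang, X.Q., Yang, X.M.: Unified nonlinear Lagrangian approach to duality and optimal paths. J. Optim. Theory Appl. **135**, 85–100 (2007)
12. Wang, C.Y., Yang, X.Q., Yang, X.M.: Nonlinear augmented Lagrangian and duality theory. Math. Oper. Res. **38**, 740–760 (2013)
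13. Burachik, R.S., Rubinov, A.M.: On the absence of duality gap for Lagrange-type functions. J. Ind. Manag. Optim. **1**, 33–38 (2005)
14. Dolgopolik, M.V.: Convergence analysis of primal-dual augmented Lagrangian methods and duality theory. arXiv:2409.13974 (2024)
15. Bednarczuk, E., Syga, M.: Characterisation of zero duality gap for optimization problems in spaces without linear structure. arXiv:2401.04806 (2024)
16. Dashkovskiy, S.N., Rüffer, B.S., Wirth, F.R.: Small gain theorems for large scale systems and construction of ISS Lyapunov functions. SIAM J. Control Optim. **48**, 4089–4118 (2010)
17. Rüffer, B.S., Wirth, F.R.: Stability verification for monotone systems using homotopy algorithms. arXiv:1005.0741 (2010)
18. Dancer, E.N., Hess, P.: Stability of fixed points for order-preserving discrete-time dynamical systems. J. Reine Angew. Math. **419**, 125–139 (1991)
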